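# STABLE EQUIVARIANT LEARNING WITH FEW PROBES: THE COVERAGE MARGIN OF RANDOM AND WRONSKIAN BANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bank of $D+1$ Wronskian probes, where $D=d(n-d)$, yields a continuous equivariant weighted frame on $n$ labeled vectors spanning $\mathbb R^d$. How close can all its probes come to failing together, and what do additional probes buy? We fix $d\ge2$ and let $n\to\infty$. For $D+k$ independent uniformly random probes, with $1\le k=o(n)$, we determine the exact exponential rate of the worst-case coverage margin. With probability tending to one, the margin is $n^{-1/2}\beta_d^{-(1+o(1))D/k}$, where $\beta_d$ is explicit, $\beta_2=\pi/2$ and $\beta_3=2$. In contrast, every Wronskian bank of derivative probes has exponentially small margin, whatever its polynomial basis and however many real nodes it uses. The Legendre–Chebyshev bank with squared-determinant weights can inflate a backbone's Lipschitz constant exponentially on well-conditioned inputs. On the same inputs, for any fixed $\varepsilon\in(0,1]$, a random bank of $(1+\varepsilon)D$ probes with clipped weights has, with high probability, a Lipschitz bound independent of $n$.

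## 1 INTRODUCTION

A continuous prediction can still change abruptly. Weighted frames remove the jumps caused by choosing a single coordinate system (Dym et al., 2024; Pozdnyakov & Ceriotti, 2023), but continuity does not say over what distance a transition takes place. If that distance is exponentially small, a simulation cannot tell the transition from a jump.

Anonymous (2026) builds weighted frames for $G\in\{\mathrm O(d),\mathrm{SO}(d)\}$ from *probes*, which are matrices $P\in\mathbb R^{n\times d}$ with orthonormal columns. A probe supplies a frame at $A\in\mathbb R^{d\times n}$ when $AP$ is invertible. That paper covers all full-rank inputs with $D+1$ Wronskian probes, where $D=d(n-d)$. Its Lipschitz estimate involves a coverage margin, whose dependence on $n$ it leaves open. We bound this margin for all Wronskian banks and find its exact rate for random banks of nearly the same size.

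Let $\mathrm{St}=\{U\in\mathbb R^{d\times n}:UU^\top=I_d\}$, and write $\sigma_1\ge\dots\ge\sigma_d$ for singular values. For a bank $\mathbf P=(P_1,\dots,P_m)$, set

$$\operatorname{mar}(\mathbf P)=\min_{U\in\mathrm{St}}\max_j\sigma_d(UP_j),\qquad \Gamma_*(\mathbf P)=\min_{U\in\mathrm{St}}\Big(\sum_j\det(UP_j)^2\Big)^{1/2}.$$

We call the first quantity the *margin*. The second is the version in Anonymous (2026, Proposition 13) for squared determinants. They satisfy $\operatorname{mar}^d\le\Gamma_*\le\sqrt m\,\operatorname{mar}$.

**Theorem 1 (The margin of a random bank).** *Fix $d\ge2$, and let $k=k(n)$ be positive integers with $k=o(n)$. If $\mathbf P$ consists of $D+k$ independent uniformly distributed probes, then*

$$\frac kD\log\big(\sqrt n\,\operatorname{mar}(\mathbf P)\big)\longrightarrow-\log\beta_d\quad\text{in probability},\qquad \beta_d=\frac{\sqrt\pi\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}. \tag{1}$$

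In $\mathbb R^3$ the margin is therefore $n^{-1/2}\,2^{-(3+o(1))n/k}$. A random bank with $D+1$ probes is exponentially ill-conditioned, and each doubling of the surplus $k$ halves the exponent. For fixed $a>0$, a surplus $k\sim D\log\beta_d/(a\log n)$ gives margin $n^{-1/2-a+o(1)}$. Thus $(1+o(1))D$ probes suffice for an inverse-polynomial margin.

The harder half of Theorem 1 is to find one real input on which more than $D$ probes nearly fail, although row spaces have only $D$ degrees of freedom. We use a second moment over the Grassmannian. An inequality for zonal polynomials reduces the $d$ angles between two row spaces to one angle, and a comparison theorem for singular values controls that angle (Section 4.2).

**More nodes do not repair a Wronskian bank.** Every Wronskian bank has margin $O_d(n^d3^{-n/12})$ (Theorem 7). The bound is uniform over the basis, the positions of the nodes, and their number.

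**Consequences for prediction.** The small margin reflects an actual instability. With the bank implemented by Anonymous (2026), some $1$-Lipschitz backbone has an average with Lipschitz constant $e^{\Omega(n)}$. A random bank that is one percent larger, with a different weight rule, has a bound independent of $n$ (Theorem 2).

**Scope.** All statements concern fixed $d$ and worst-case inputs. Theorem 1 describes random banks; we do not prove that they are the best banks of their size. The results are asymptotic, and we do not assess their constants at experimental sizes.

## 2 RELATED WORK

**Frames and rank condensers.** Frame averaging is due to Puny et al. (2022). The Wronskian cover of Anonymous (2026) adapts lossless rank condensers (Forbes & Guruswami, 2015), which guarantee exact rank over a field. The margin asks for a quantitative version of that guarantee over $\mathbb R$.

**Random real Schubert problems.** Bürgisser & Lerario (2020) showed that the expected number of real $d$-planes on which $D$ random probes all fail is $\beta_d^{D+o(n)}$. This is the closest result we know, and it is the origin of the constant in (1). An expectation does not show that a typical bank has any such plane. Theorem 1 describes typical banks in the overdetermined range.

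**Stability near a minimal measurement count.** Balan & Wang (2015) conjectured exponential instability for real phase retrieval at its minimal number of measurements. Exponential ill-conditioning of real Vandermonde matrices is classical (Beckermann, 2000). Our proof of Theorem 7 shares with Beckermann & Townsend (2017) the use of a multiplier that separates two sets of nodes. Here the norm is arbitrary, and the probes involve derivatives.

**Moment methods.** Laws of the form $2^{-n/k}$ occur in random vector balancing, where they are proved by second moments (Karmarkar et al., 1986; Turner et al., 2020). To pass from positive to high probability, we identify the source of the excess variance, an idea of Robinson & Wormald (1994).

## 3 AVERAGING OVER PROBE BANKS

Throughout, $d\ge2$ is fixed, $\beta=\beta_d>1$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $K$ and $\alpha$ denote positive constants that may change between occurrences. They depend only on $d$ unless indicated.

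Let $g_j(A)$ be the polar factor of $AP_j$. For $\mathrm{SO}(d)$, multiply it on the right by a fixed reflection when its determinant is negative. Given an orthogonal representation $\rho$, a backbone $f$, and scores $s_j$, the prediction is

$$F(A)=\frac{\sum_js_j(A)Y_j(A)}{\sum_js_j(A)},\qquad Y_j(A)=\rho(g_j(A))\,f\big(g_j(A)^\top A\big). \tag{2}$$

Terms of score zero are omitted. The *determinant scores* are $\det(AP_j)^2$, and the *clipped scores* are $\min\{1,\sqrt n\,\sigma_d(AP_j)\}$. Both are continuous and invariant, and both vanish exactly where the probe fails. On a covering bank, either choice therefore gives a continuous equivariant weighted frame.

Let $\mathcal K$ be the set of inputs with all singular values in $[1/2,2]$. Call $f$ *normalized* if it is $1$-Lipschitz and bounded by one.

**Theorem 2 (Unstable and stable averaging).** *Fix $d\ge2$ and $G\in\{\mathrm O(d),\mathrm{SO}(d)\}$.*

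*(a) Use determinant scores and the Wronskian bank with normalized Legendre basis and $D+1$ Chebyshev nodes. For all large $n$, some normalized scalar backbone, with trivial $\rho$, has $\operatorname{Lip}(F|_{\mathcal K})\ge e^{\alpha n}$.*

*(b) Fix $\varepsilon\in(0,1]$, and use clipped scores and $\lfloor(1+\varepsilon)D\rfloor$ independent uniform probes. With probability tending to one, $\operatorname{Lip}(F|_{\mathcal K})$ is bounded, for all normalized backbones, by a constant depending only on $d$, $\varepsilon$ and the operator-norm Lipschitz constant of $\rho$. On the same event, $\Gamma_*\ge\alpha_\varepsilon n^{-(d-1)/2}$. No bank of this size has $\Gamma_*$ of larger order.*

*Proof outline.* For (a), we find an input on which every probe nearly fails. An exponentially small perturbation then dictates the frames, and rotating the perturbation rotates them. For (b), Proposition 3 shows that a fixed fraction of the scores is bounded below at every input. Clipping keeps any one probe from dominating. Appendix A.3 gives both proofs. □

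## 4 WHAT DO ADDITIONAL RANDOM PROBES BUY?

Realize the probes as $P_j=B_j(B_j^\top B_j)^{-1/2}$, with independent standard Gaussian matrices $B_j\in\mathbb R^{n\times d}$. Put $\mathbf B=[B_1\cdots B_m]$. For $D<m\le2D$, the usual Gaussian singular-value bounds (Davidson & Szarek, 2001) show that, with probability tending to one,

$$\tfrac12\sqrt n\le\sigma_i(B_j)\le2\sqrt n\quad(i\le d,\ j\le m),\qquad \tfrac12\sqrt n\le\sigma_i(\mathbf B)\le2d\sqrt n\quad(i\le n). \tag{3}$$

The definition of the margin also makes sense for $\mathbf B$. Under (3), $\operatorname{mar}(\mathbf B)$ and $\sqrt n\operatorname{mar}(\mathbf P)$ agree within a factor of two. Constant factors do not affect (1), because $D/k\to\infty$.

Let $X,Y$ be independent standard Gaussian $d\times d$ matrices. The singular values of $X$ have density proportional to $\prod_{i<j}(\sigma_i^2-\sigma_j^2)e^{-\sum_i\sigma_i^2/2}$. By Edelman (1988),

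$$p_t:=\Pr(\sigma_d(X)\le t)\sim\sqrt{2/\pi}\,\beta t\qquad(t\to0). \tag{4}$$

### 4.1 Few probes fail together

**Proposition 3.** *For every $\eta>0$ there is $t_0>0$ such that, uniformly over $D<m\le(1+t_0)D$, $1\le k\le m-D$ and $0<t\le t_0$,*

$$\Pr\big(\text{some }U\in\mathrm{St}\text{ has }\sigma_d(UB_j)\le t\text{ for at least }D+k\text{ indices}\big)\le\beta^Dt^ke^{\eta n}+o(1).$$

*Proof outline.* Choose $u$ a little larger than $t$. A smoothed volume of the inputs on which $D+k$ given probes fail at scale $u$ has expectation about $(\beta u)^{D+k}$. A single failure at scale $t$ forces this volume to be at least about $u^D$. Markov's inequality compares the two. Appendix A.1 proves these estimates. □

Fix $\eta'>0$, and take $m=D+k$, $t=\beta^{-(1+\eta')D/k}$ and $\eta<\eta'd\log\beta$. The probability in Proposition 3 then tends to zero. This proves the lower bound on the margin in Theorem 1.

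### 4.2 Correlation between two inputs

Call a function on $\mathbb R^{d\times d}$ *bi-invariant* if it depends only on singular values. For such functions $\varphi,\psi$ in Gaussian $L^2$, define

$$\Psi_{\varphi,\psi}(C)=\mathbb E\,\varphi(X)\psi(CX+SY),\qquad C=\operatorname{diag}(c_i),\quad S=\operatorname{diag}(s_i),\quad s_i=\sqrt{1-c_i^2},$$

where $0\le c_i\le1$. Extend this notation to any contraction $C$ through its singular values. Then $\mathbb E\,\varphi(UB_j)\psi(U'B_j)=\Psi_{\varphi,\psi}(UU'^\top)$.

A bi-invariant function is even, so its Hermite expansion is $\varphi=\sum_r\varphi_r$ with $\varphi_r$ of degree $2r$. For equal angles, write

$$R_\varphi(x)=\Psi_{\varphi,\varphi}(\sqrt x\,I)=\sum_r\|\varphi_r\|_2^2\,x^r .$$

**Lemma 4 (Reduction to one angle).** *If $a$ is uniform on the unit sphere of $\mathbb R^d$, then $\Psi_{\varphi,\varphi}(C)\le\mathbb E_aR_\varphi(\|Ca\|^2)$.*

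*Proof.* For diagonal $C$, the operator $T_C\psi(X)=\mathbb E_Y\psi(CX+SY)$ is self-adjoint and positive semidefinite, and it preserves Hermite degree. Identify each Hermite polynomial with its leading homogeneous part $q$. Then $T_C$ acts by $q(X)\mapsto q(CX)$. Its compression to bi-invariant polynomials is $q\mapsto\int q(COX)\,dO$, with Haar measure on $\mathrm O(d)$.

The bi-invariant homogeneous polynomials of degree $2r$ have the basis $Z_\kappa(XX^\top)$. Here $\kappa$ runs over partitions of $r$ with at most $d$ parts, and $Z_\kappa$ is the zonal polynomial normalized by $Z_\kappa(I)=1$. We use two classical formulas (Muirhead, 1982, Theorem 7.2.5; Faraut & Korányi, 1994, Chapter XI):

$$\int Z_\kappa(COMO^\top C)\,dO=Z_\kappa(C^2)Z_\kappa(M),\qquad Z_\kappa(M)=\int\prod_{i=1}^d\Delta_i(OMO^\top)^{\kappa_i-\kappa_{i+1}}dO.$$

In these, $M\succeq0$, $\kappa_{d+1}=0$, and $\Delta_i$ is the $i$-th leading principal minor.

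By the first formula, the compression has eigenvalues $Z_\kappa(C^2)$. The second formula, followed by the inequalities of Hadamard and Hölder, gives

$$Z_\kappa(C^2)\le\int\prod_i(OC^2O^\top)_{ii}^{\kappa_i}\,dO\le\mathbb E_a\|Ca\|^{2r}.$$

Thus $\langle\varphi_r,T_C\varphi_r\rangle\le\|\varphi_r\|_2^2\,\mathbb E_a\|Ca\|^{2r}$. Sum over $r$. □

From now on, let $\varphi=p_t^{-1}\mathbf 1\{\sigma_d\le t\}$ and $R_t=R_\varphi$.

**Lemma 5 (One angle).** *As $t\to0$, the number $\tau=d^{-2}\,\mathbb E[\varphi(X)\|X\|^2]$ tends to $1-d^{-2}$. For all sufficiently small $t$,*

$$R_t(x)\le e^{-\alpha x}(1-x)^{-1/2}\qquad(0\le x<1). \tag{5}$$

*For each $\gamma>1/\beta$ there is $s_0>0$ such that, for all sufficiently small $t$,*

$$R_t(x)\le\gamma(1-x)^{-1/2}\qquad(0<1-x\le s_0^2). \tag{6}$$

Appendix A.2 proves the lemma. We now derive three bounds on $\Psi=\Psi_{\varphi,\varphi}$ for small $t$.

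Computing the volume of an ellipsoid in polar coordinates gives $\mathbb E_a\|Sa\|^{-d}=1/\det S$. Also, $\|Ca\|^2=1-\|Sa\|^2$ lies in $[0,1]$ and has mean $\|C\|^2/d$. Lemma 4, (5), and Hölder's inequality with exponents $d/(d-1)$ and $d$ therefore give

$$\Psi(C)\le e^{-\alpha\|C\|^2}(\det S)^{-1/d}. \tag{7}$$

Next, if $s_i=s_{\max}$, then $\|Sa\|\ge(s_{\max}|a_i|)^{1-\theta}s_{\min}^\theta$ for $0<\theta<1$. Hence

$$\Psi(C)\le\mathbb E_a\|Sa\|^{-1}\le K_\theta\,s_{\max}^{-1}s_{\min}^{-\theta}. \tag{8}$$

Finally, for each $\gamma>1/\beta$ there is $\delta\in(0,1)$ such that

$$\Psi(C)\le\gamma(\det S)^{-1/d}\qquad\text{when }\det S<\delta. \tag{9}$$

If $s_{\max}\le s_0$, this follows from Lemma 4, (6) and Jensen's inequality. Otherwise, (8) with $\theta=1/(2d)$ gives $\Psi\le Ks_0^{-1}(\det S)^{-1/(2d)}$, which implies (9) for small $\delta$.

### 4.3 An input on which every probe nearly fails

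Fix $\eta\in(0,1)$, and put $m=D+k$ and $t=\beta^{-(1-\eta)D/k}$. Then $t\to0$. Let $\psi$ be the density of $\sqrt\tau X$ relative to the law of $X$. With $dU$ the uniform probability measure on $\mathrm{St}$, set

$$L=\int\prod_{j=1}^m\varphi(UB_j)\,dU,\qquad L_0=\int\prod_{j=1}^m\psi(UB_j)\,dU.$$

Both have mean one, and $L>0$ implies $\operatorname{mar}(\mathbf B)\le t$.

**Proposition 6.** *$\mathbb EL^2$ is bounded, and $\mathbb E(L-L_0)^2\to0$.*

*Proof.* The moments $\mathbb EL^2$, $\mathbb ELL_0$ and $\mathbb EL_0^2$ are the expectations of $\Psi_{\varphi,\varphi}^m$, $\Psi_{\varphi,\psi}^m$ and $\Psi_{\psi,\psi}^m$ at $C=UU'^\top$, for independent uniform $U,U'$. This $C$ is a corner of a Haar orthogonal matrix. Its density on the contractions is $\kappa_n(\det S)^{n-2d-1}$, with $\kappa_n\sim(n/2\pi)^{d^2/2}$ (Chikuse, 2003). We show that all three moments have the same finite limit. Take $\gamma=\beta^{-(1-\eta^2/2)}$ and the corresponding $\delta$ in (9).

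*The region $\det S<\delta$.* Split the exponent as

$$m=d(n-2d)+(d^2-\eta)+(k+\eta).$$

Apply (9) to the first part and $\Psi\le1/p_t$ to the last. The contribution to $\mathbb EL^2$ is at most

$$\kappa_n\,\gamma^{D-d^2}p_t^{-(k+\eta)}\int\Psi(C)^{d^2-\eta}\,\frac{dC}{\det S}. \tag{10}$$

In singular-value coordinates, $dC/\det S$ is a constant times $\prod_{i<j}|s_i^2-s_j^2|\prod_i ds_i/c_i$. The first product is at most $s_{\max}^{d^2-d}$. By (8), the integral in (10) is therefore at most

$$K_\theta\int_{[0,1]^d}s_{\max}^{-(d-\eta)}s_{\min}^{-\theta d^2}\prod_i\frac{ds_i}{c_i}\le K_\theta\Big(\int_0^1\frac{s^{-1+\eta/d-\theta d^2}}{\sqrt{1-s^2}}\,ds\Big)^d .$$

This is finite for $\theta<\eta/d^3$. Since $k\ge1$, (4) gives $p_t^{-(k+\eta)}\le K^k\beta^{(1-\eta^2)D}$. Thus (10) is at most $\beta^{-\eta^2D/2+o(n)}$, which tends to zero.

*The region $\det S\ge\delta$.* Here $-\log\det S\le K_\delta\|C\|^2$. By (7) and $k=o(n)$, for large $n$,

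$$\Psi^m(\det S)^{n-2d-1}\le e^{-\alpha m\|C\|^2}(\det S)^{-(d+1+k/d)}\le e^{-\alpha n\|C\|^2}.$$

After the substitution $C=Z/\sqrt n$, this gives an integrable bound independent of $n$.

*The other two moments.* A Gaussian integral and Bernoulli's inequality give

$$\Psi_{\psi,\psi}(C)=\prod_i\big(1-(1-\tau)^2c_i^2\big)^{-d/2}\le(\det S)^{-d(1-\tau)^2}.$$

Since $md(1-\tau)^2\sim n/d^2$, for large $n$ we have $\Psi_{\psi,\psi}^m(\det S)^{n-2d-1}\le e^{-n\|C\|^2/4}$ everywhere. Positive semidefiniteness of $T_C$ gives $0\le\Psi_{\varphi,\psi}^m\le\frac12(\Psi_{\varphi,\varphi}^m+\Psi_{\psi,\psi}^m)$. So for all three moments, the first region is negligible and dominated convergence applies on the second.

*The common limit.* The functions $\varphi$ and $\psi$ have the same Hermite components of degrees zero and two, namely $1$ and $\frac{\tau-1}2(\|X\|^2-d^2)$. Both $R_\varphi(1/2)$ and $R_\psi(1/2)$ are bounded. Hence, uniformly for small $t$, all three kernels equal

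$$1+\tfrac d2(1-\tau)^2\|C\|^2+O(\|C\|^4)\qquad(C\to0).$$

At $C=Z/\sqrt n$, their $m$-th powers tend to $\exp(\|Z\|^2/2d^2)$, and the density of $Z$ tends to the standard Gaussian density. Each moment therefore tends to $(1-d^{-2})^{-d^2/2}$. □

*End of the proof of Theorem 1.* The matrices $W=\mathbf B\mathbf B^\top$ and $\mathbf O=W^{-1/2}\mathbf B$ are independent. The variable $L_0$ depends only on $W$, because its integrand is a function of $\operatorname{tr}(UWU^\top)$.

The number $\sigma_d(UB_j)$ is the least value of $\|xB_j\|$ over unit vectors $x$ in the row space of $U$. Since $W^{1/2}$ permutes the $d$-planes, (3) implies

$$\tfrac12\sqrt n\,\operatorname{mar}(\mathbf O)\le\operatorname{mar}(\mathbf B)\le2d\sqrt n\,\operatorname{mar}(\mathbf O).$$

Let $\mathcal E=\{\operatorname{mar}(\mathbf O)>2t/\sqrt n\}$. When both $\mathcal E$ and (3) hold, $L=0$. By independence and Proposition 6,

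$$\Pr(\mathcal E)=\mathbb E[L_0\mathbf 1_{\mathcal E}]\le\|L-L_0\|_2+\|L\|_2\Pr(\text{(3) fails})^{1/2}\longrightarrow0.$$

Thus $\operatorname{mar}(\mathbf B)\le4dt$ with probability tending to one. Since $\eta$ is arbitrary, this and Section 4.1 prove (1). □

## 5 AN OBSTRUCTION FOR ALL WRONSKIAN BANKS

Choose any basis of the real polynomials of degree less than $n$. It identifies row vectors with polynomials and gives them a Euclidean norm. The Wronskian probe $P_t$ orthonormalizes the functionals $v\mapsto v^{(i)}(t)$, $0\le i<d$. Thus $\|vP_t\|\le\|v\|$, and $vP_t$ depends only on $v$ modulo $(x-t)^d$.

**Theorem 7 (Exponentially small margin).** *Let $n>d\ge2$. For every basis and every finite set of real nodes, the Wronskian bank satisfies $\operatorname{mar}(\mathbf P)\le Kn^d3^{-n/12}$.*

*Proof.* Put $s=\lfloor(n-d)/6\rfloor$ and $\delta=n^d3^{-s/2}$. By enlarging $K$ we may assume $s\ge d$. It suffices to find two unit vectors such that every probe sends one of them to a vector of norm at most $K\delta$. Any $d$-plane containing both then proves the bound.

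Let $V$ be the space of polynomials of degree at most $n-d$. For an interval $I=[z-r,z+r]$ with $r\in2^{\mathbb Z}$, let $y=(x-z)/r$, and define on $V$

$$\|v\|_I^2=\sum_{i<d}\|y^iv\|^2,\qquad \nu_{t,I}(v)^2=\sum_{i<d}\|(y^iv)P_t\|^2 .$$

Say that $v\ne0$ is *small at $t$* if $\nu_{t,I}(v)\le K\delta\|v\|_I$. The longest of the $y^iv$, once normalized, then has image of norm at most $K\sqrt d\,\delta$ under each such $P_t$. So it is enough to find two elements of $V$, one of which is small at each node.

By John's theorem, there is a Euclidean seminorm $Q_I$ on $V$ with

$$\max_{t\in I}\nu_{t,I}\le Q_I\le\sqrt n\max_{t\in I}\nu_{t,I},$$

where $t$ ranges over nodes and an empty maximum is zero. Call $I$ *heavy* if $Q_I\ge\delta\|\cdot\|_I$ on a subspace of dimension $s+1$. If $I$ is not heavy, simultaneous diagonalization gives a subspace of codimension at most $s$ on which $Q_I\le\delta\|\cdot\|_I$.

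If no interval is heavy, an interval containing all nodes provides a polynomial that is small at every node. Otherwise, take a heavy interval $I$ of least radius. One exists because sufficiently short intervals contain at most one node, and their seminorms have rank at most $d\le s$.

*Nodes with $|y(t)|\le3$.* This range is covered by six intervals of half the radius, none of them heavy. Their six subspaces have a common nonzero element, since $6s<\dim V$. The norms and seminorms attached to these intervals agree with those attached to $I$ within a constant factor. So this element is small at every node in the range.

*Nodes with $|y(t)|>3$.* The subspace witnessing heaviness contains a nonzero polynomial $w=y^sh$, with $h\in V$. At a node $t$, multiplication by a power of $y$ may be replaced by multiplication by its Taylor polynomial of degree less than $d$.

Express these Taylor polynomials in the basis $1,y,\dots,y^{d-1}$, and let $i<d$. For $y^{s+i}$ at a node in $I$, the coefficients are at most $Kn^{d-1}$. For $y^{i-s}$ at a node with $|y(t)|>3$, they are at most $Kn^{d-1}3^{-s}$. The first estimate gives

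$$\delta\|w\|_I\le Q_I(w)\le Kn^{d-1/2}\|h\|_I .$$

At each outer node, the second then gives

$$\nu_{t,I}(h)\le Kn^{d-1}3^{-s}\|w\|_I\le Kn^{2d}3^{-s}\delta^{-1}\|h\|_I=K\delta\|h\|_I .$$

Thus $h$ is small at all remaining nodes. □

## 6 DISCUSSION AND OPEN QUESTIONS

**Optimal banks.** With $D+1$ probes, both random and Wronskian banks have exponentially small margin. We have not shown this for every bank. Can a designed bank improve the order $n/k$ of the exponent in Theorem 1?

**Explicit banks.** Theorem 2(b) is probabilistic. It remains to give a deterministic, efficiently computable bank with $(1+\varepsilon)D$ probes and inverse-polynomial margin. By Theorem 7, changing the basis or nodes of a Wronskian bank cannot produce one.

**Growing dimension.** Our estimates fix $d$. Does (1) persist when $d$ grows with $n$?

## A THEORY DETAILS AND PROOFS

### A.1 The volume around a near failure

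**Lemma 8 (Uniform determinant bound).** *Fix $\epsilon\in(0,1/2)$, and let $D<m\le(1+\epsilon)D$. With probability tending to one, for all unit vectors $a_j,b_j\in\mathbb R^d$, the vectors $x_j=a_j\otimes B_jb_j$ satisfy*

$$\log\det\Big(\epsilon nI_{dn}+\sum_jx_jx_j^\top\Big)\le dn(\log n-1)+K\sqrt\epsilon\,n. \tag{11}$$

*Proof.* Let $J$ have rows $x_j^\top$. The left side has gradient $2J(\epsilon nI+J^\top J)^{-1}$, whose singular values are at most $(\epsilon n)^{-1/2}$. It is therefore $\sqrt{d/\epsilon}$-Lipschitz in $J$. Under (3), rounding all $a_j,b_j$ to a fixed $\epsilon$-net of the sphere changes it by at most $K\sqrt\epsilon\,n$.

There are $e^{O_\epsilon(n)}$ rounded choices. For each one, Gaussian concentration bounds the probability of exceeding the mean by $\epsilon n$ by $e^{-\epsilon^3n^2/2d}$. By a union bound and Jensen's inequality, it suffices to bound the expected determinant for a fixed rounded choice.

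For independent random vectors $x_j$, the mixed characteristic polynomial identity (Marcus et al., 2015, Theorem 4.1) states that

$$\mathbb E\det\Big(\lambda I+\sum_jx_jx_j^\top\Big)=\prod_j(1+\partial_{z_j})\det\Big(\lambda I+\sum_jz_j\,\mathbb Ex_jx_j^\top\Big)\Big|_{z=0}.$$

Here $\mathbb Ex_jx_j^\top=a_ja_j^\top\otimes I_n$. Suppose the net point $e_\ell$ occurs $m_\ell\ge1$ times among the $a_j$. The polynomial

$$q(z)=\det\Big(\epsilon nI_d+\sum_\ell z_\ell e_\ell e_\ell^\top\Big)^n=\sum_rq_rz^r$$

has nonnegative coefficients. The expected determinant is $\sum_rq_r\prod_\ell(m_\ell)_{r_\ell}$, in falling-factorial notation.

For $z>0$ we have $(m_\ell)_r\le m_\ell!\,z^{r-m_\ell}e^z$. Take $z_\ell=\sqrt\epsilon\,m_\ell$. Stirling's formula and the arithmetic–geometric mean inequality bound the expected determinant by

$$n^{O_\epsilon(1)}\big(\epsilon n+\sqrt\epsilon\,m/d\big)^{dn}\epsilon^{-m/2}e^{-m+\sqrt\epsilon\,m}\le(n/e)^{dn}e^{K\sqrt\epsilon\,n}.\qquad\square$$

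*Proof of Proposition 3.* Choose $\epsilon$ small in terms of $d,\eta$, and then $t_0$ small in terms of $\epsilon$. Put $u=t/\epsilon$ and

$$\Phi(X)=\exp\Big(-\frac{\sigma_d(X)^2}{2u^2}+\epsilon^{-2}\mathbf 1\{\sigma_{d-1}(X)\le2\sqrt u\}\Big).$$

By (4) and the joint singular-value density, $\mathbb E\Phi(X)\sim\beta u$ as $u\to0$; the indicator contributes only $o(u)$. For a set $T$ of $D+k$ indices, put $Z_T=\int\prod_{j\in T}\Phi(UB_j)\,dU$. Then

$$\mathbb EZ_T\le(e^\epsilon\beta u)^{D+k}. \tag{12}$$

Now fix a bank satisfying (3) and (11). Suppose $U_0\in\mathrm{St}$ has $\sigma_d(U_0B_j)\le t$ for all $j\in T$. We show that

$$Z_T\ge u^De^{-K\sqrt\epsilon\,n}. \tag{13}$$

Parametrize row spaces by $U=(I+\Delta\Delta^\top)^{-1/2}(U_0+\Delta)$, where $\Delta U_0^\top=0$. On this $D$-dimensional linear space, uniform measure has the matrix Cauchy density

$$\kappa'_n\det(I+\Delta\Delta^\top)^{-n/2},\qquad \kappa_n'=\pi^{-D/2}\prod_{i=0}^{d-1}\frac{\Gamma((n-i)/2)}{\Gamma((d-i)/2)}.$$

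In particular, $\log\kappa'_n=\frac D2\log\frac n{2\pi e}+O(\log n)$.

Let $a_j,b_j$ be left and right singular vectors for $\sigma_d(U_0B_j)$. Let $M$ represent the quadratic form

$$\epsilon n\|\Delta\|^2+\sum_{j\in T}(a_j^\top\Delta B_jb_j)^2.$$

When $\epsilon n\ge1$, monotonicity and interlacing show that $\log\det M$ obeys the bound (11). Draw $\Delta$ from the centered Gaussian distribution with covariance $u^2M^{-1}$, which is at most $u^2I/(\epsilon n)$. Then

$$\mathbb E\sum_{j\in T}(a_j^\top\Delta B_jb_j)^2\le Du^2,\qquad \mathbb E\|\Delta\|^2\le\frac{du^2}\epsilon,\qquad \mathbb E\|\Delta B_j\|^4\le\frac{Ku^4}{\epsilon^2}.$$

The factor $(I+\Delta\Delta^\top)^{-1/2}$ cannot increase singular values. We distinguish two kinds of indices.

First suppose $\sigma_{d-1}(U_0B_j)\ge\sqrt u$, and write $E=\Delta B_j$. There is $v\perp a_j$ with $v^\top U_0B_j=a_j^\top E(I-b_jb_j^\top)$ and $\|v\|\le\|E\|/\sqrt u$. Testing $U_0B_j+E$ on $a_j-v$ gives

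$$\sigma_d(UB_j)\le t+|a_j^\top Eb_j|+\|E\|^2/\sqrt u .$$

For small $u$, the first and last terms each have $L^2$ norm at most $\epsilon u$. By Minkowski's inequality, these indices together contribute at least $-\frac D2-K\epsilon n$ to $\mathbb E\sum_{j\in T}\log\Phi(UB_j)$.

For each remaining index, $\sigma_d(UB_j)\le t+\|\Delta B_j\|$. The indicator in $\Phi(UB_j)$ equals one with probability at least $1/2$. Hence $\mathbb E\log\Phi(UB_j)\ge\frac12\epsilon^{-2}-K/\epsilon\ge0$.

Write $Z_T$ as an expectation under this Gaussian distribution and apply Jensen's inequality:

$$\log Z_T\ge\log\kappa'_n-\frac n2\mathbb E\|\Delta\|^2-\frac D2-K\epsilon n+\frac D2\log(2\pi eu^2)-\frac12\log\det M.$$

The right side is at least $D\log u-K\sqrt\epsilon\,n$, which proves (13).

By (12), (13) and Markov's inequality, the probability in the proposition is at most

$$\binom m{D+k}(\beta/\epsilon)^k\,\beta^Dt^ke^{K\sqrt\epsilon\,n}+o(1).$$

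For sufficiently small $t_0$, each of the first two factors is at most $e^{\epsilon n}$. The choice of $\epsilon$ completes the proof. □

### A.2 Correlation at a single angle

Write $q(M,v)=\Pr(\sigma_d(M+Y)\le v)$. We use the real version of the comparison theorem of Śniady (2002), proved by Banks et al. (2021, Section 2). It implies that, for real square matrices,

$$\sigma_i(M)\le\sigma_i(M')\text{ for all }i\quad\Longrightarrow\quad q(M',v)\le q(M,v). \tag{14}$$

The case of repeated singular values follows by continuity. In particular, $q(M,v)\le p_v\le Kv$.

*Proof of Lemma 5.* The joint singular-value density shows that the law of $X$ given $\sigma_d(X)\le t$ converges as $t\to0$, with uniformly Gaussian tails, to a law $\mu$ on matrices of rank $d-1$. Under $\mu$, the nonzero singular values have density proportional to a Gaussian times a homogeneous polynomial of degree $d(d-1)$. So $\|X\|^2$ has a chi-square law with $d^2-1$ degrees of freedom, and $\tau\to1-d^{-2}$.

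With $s=\sqrt{1-x}$ and $\lambda=\sqrt x/s$, we have

$$R_t(x)=p_t^{-1}\,\mathbb E\big[q(\lambda X,t/s)\mid\sigma_d(X)\le t\big]\le K/s. \tag{15}$$

*Proof of (6).* Let $M_\ell=\operatorname{diag}(\ell,\dots,\ell,0)$. We first show that, as $\ell\to\infty$,

$$q(M_\ell,v)\le\big(\sqrt{2/\pi}+o(1)\big)v\qquad\text{uniformly in }v>0. \tag{16}$$

This is trivial for $v\ge2$. Let $v<2$, and let $\zeta$ be the Schur complement of the leading $(d-1)\times(d-1)$ block of $M_\ell+Y$. Conditional on all entries but the last, $\zeta$ is Gaussian with variance one. On $\|Y\|\le\sqrt\ell$, block inversion gives

$$\|(M_\ell+Y)^{-1}\|_{\mathrm{op}}\le 2/\ell+(1+4/\ell)/|\zeta|.$$

There, $\sigma_d(M_\ell+Y)\le v$ forces $|\zeta|\le(1+O(1/\ell))v$. This has probability at most $(\sqrt{2/\pi}+o(1))v$. The event $\|Y\|>\sqrt\ell$ contributes at most

$$e^{-\ell/4}\,\mathbb E\big[e^{\|Y\|^2/4};\ \sigma_d(M_\ell+Y)\le v\big]=2^{d^2/2}e^{-\ell/4}q\big(M_\ell/\sqrt2,\ v/\sqrt2\big)\le Ke^{-\ell/4}v.$$

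This proves (16).

Fix $\ell$ large. For large $\lambda$ and small $t$, the conditional probability of $\lambda\sigma_{d-1}(X)<\ell$ is arbitrarily small, by convergence to $\mu$. In (15), use $q\le Kv$ on that event, and use (14) and (16) on its complement. Together with (4), this proves (6).

*Proof of (5).* The linear coefficient of $R_t$ is $d^2(1-\tau)^2/2$, which tends to $1/(2d^2)\le1/8$. For $x\le1/2$, the higher terms sum to at most $4x^2R_t(1/2)\le Kx^2$. So there is $x_0>0$ such that, for small $t$,

$$\sqrt{1-x}\,R_t(x)\le1-x/4\qquad(0\le x\le x_0). \tag{17}$$

Translating the Gaussian density shows that, as $v\to0$ and locally uniformly in $M$,

$$q(M,v)/p_v\longrightarrow h(M):=\int e^{\langle Z,M\rangle-\|M\|^2/2}\,d\mu(Z).$$

By (14), the ratios are at most one and $h(\lambda M)$ is nonincreasing in $\lambda\ge0$. Equation (15) now gives

$$\sqrt{1-x}\,R_t(x)\longrightarrow\int h(\lambda Z)\,d\mu(Z).$$

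The convergence is uniform on compact subsets of $[0,1)$, because the $R_t$ are locally bounded power series with nonnegative coefficients. The limit is nonincreasing in $x$. By (17), it is at most $1-x_0/4$ on $[x_0,1)$.

Near $x=1$, use (6) with some $\gamma\in(1/\beta,1)$. Thus, for small $t$, $\sqrt{1-x}\,R_t(x)$ is bounded on $[x_0,1)$ by a constant less than one. With (17), this proves (5). □

### A.3 Lipschitz constants of the averaged prediction

*Proof of Theorem 2(a).* In the Legendre basis, the norm is that of $L^2[-1,1]$. For $t\in[-1,1]$, let $J_tv=(v(t),\dots,v^{(d-1)}(t))$. The number $\|vP_t\|$ is the least norm of a polynomial of degree less than $n$ with this jet. Markov's inequality for derivatives, the bound $\|v\|_\infty\le n\|v\|$, and comparison with the Taylor polynomial give

$$n^{-K}\|J_tv\|\le\|vP_t\|\le K\|J_tv\|.$$

For $z\in\{-1,0,1\}$, let $\phi_z=(1-(x-z)^2/4)^{\lfloor(n-d)/2\rfloor}$, and let $E_z=\{\phi_zq:\deg q<d\}$. If $\|\phi_zq\|=1$, the coefficients of $q$ are at most $n^K$, because $\phi_z\ge1/2$ on an interval of length $n^{-1/2}$. So, with $\delta=e^{-\alpha n}$, every unit vector $v\in E_z$ has $\|vP_t\|\le\delta$ when $|t-z|\ge1/2$. Also, $E_{-1}$ and $E_1$ are asymptotically orthogonal, since $\phi_{-1}\phi_1$ is exponentially small.

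Choose $U\in\mathrm{St}$ whose row space lies in $E_{-1}+E_1$ and meets both summands nontrivially. Choose $H\in\mathrm{St}$ with row space $E_0$. Then:

- For $|t|\le1/2$, we have $\|UP_t\|\le K\delta$.
- For $|t|>1/2$, we have $\sigma_d(UP_t)\le\delta$ and $\|HP_t\|\le K\delta$.
- At the node nearest zero, $\sigma_d(HP_t)\ge n^{-K}$. Indeed, $\phi_0(t)\ge1/2$ there, and the triangular map $J_tq\mapsto J_t(\phi_0q)$ has polynomially bounded inverse.

Put $\xi=\delta^{1/(2d)}$ and $A_R=U+\xi RH$ for $R\in\mathrm{SO}(d)$. These inputs lie in $\mathcal K$ for large $n$. The first two estimates show that, at every node,

$$\xi^{-d}\det(A_RP_j)=\det(HP_j)+O(\sqrt\delta).$$

By the third, the normalized weights $w_j(A_R)$ and $w_j(H)$ differ in total by at most $n^K\sqrt\delta$.

The probes with $|\det(HP_j)|<\xi$ carry total weight at most $n^K\xi$. Let $T$ index the other probes. For $j\in T$, the node satisfies $|t|\le1/2$, and $\sigma_d(HP_j)\ge\xi$. The derivative of the polar factor has norm at most $1/\sigma_d$ (Higham, 1986), so

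$$g_j(A_R)=Rg_j(H)+O(\delta/\xi^2)\qquad(j\in T).$$

Let $f$ be the minimum of one and the distance to $\{g_j(H)^\top U:j\in T\}$. It is normalized, and $F(A_I)\le n^K\xi$. On a circle subgroup of $\mathrm{SO}(d)$, choose $R$ at distance at least $\alpha/m^2$ from all $g_i(H)g_j(H)^\top$ with $i,j\in T$. Then $F(A_R)\ge\alpha/m^2-n^K\xi$, whereas $\|A_R-A_I\|\le K\xi$. The difference quotient is exponential in $n$. □

*Proof of Theorem 2(b).* Constants may now depend on $\varepsilon$. Apply Proposition 3 with $\eta=1$ to the first $m'=\lfloor(1+\min\{\varepsilon,t_0\})D\rfloor$ probes, with $k=\lfloor(m'-D)/2\rfloor$. Take $t$ to be a constant so small that $\beta^Dt^ke^n\to0$. With probability tending to one, (3) holds and every $U\in\mathrm{St}$ has at least $k\ge\alpha n$ probes with $\sigma_d(UP_j)\ge t/(2\sqrt n)$.

This gives $\Gamma_*^2\ge\alpha n^{1-d}$. Conversely, for any probe and uniform $U$, Cauchy–Binet and orthogonal invariance give $\mathbb E\det(UP)^2=\binom nd^{-1}$. Every bank therefore has $\Gamma_*^2\le m/\binom nd$, which proves optimality of the order.

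Each $A\in\mathcal K$ is $(AA^\top)^{1/2}U$ for some $U\in\mathrm{St}$. Hence the denominator in (2) is at least $\alpha n$.

Let $A,A'\in\mathcal K$ and $\Delta=A-A'$. Whenever both frames exist,

$$\sigma_d(AP_j)\,\|g_j(A)-g_j(A')\|\le K\|\Delta P_j\|.$$

This is immediate if $\|\Delta P_j\|\ge\sigma_d(AP_j)/2$. Otherwise, integrate the polar derivative bound along the segment, on which the determinant keeps its sign. The scores are at most one and change by at most $\sqrt n\,\|\Delta P_j\|$. It follows, including when a probe fails, that

$$|s_j(A)-s_j(A')|+\|s_j(A)Y_j(A)-s_j(A')Y_j(A')\|\le K(1+\operatorname{Lip}\rho)\big(\sqrt n\,\|\Delta P_j\|+\|\Delta\|\big).$$

By (3), $\sum_jP_jP_j^\top\preceq16d^2I$, so Cauchy–Schwarz gives $\sum_j\sqrt n\,\|\Delta P_j\|\le Kn\|\Delta\|$. The numerator and denominator of (2) therefore change by at most $K(1+\operatorname{Lip}\rho)\,n\|\Delta\|$. Since $\|F\|\le1$ and the denominator is at least $\alpha n$, the claimed bound follows. □
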